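# A Short Proof of Fine-grained Generalization Bounds for Structured Output Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured output prediction involves label sets so large that a useful generalization bound can depend on their size only very weakly. Mustafa, Lei, Ledent and Kloft (2021) proved a Rademacher complexity bound that is logarithmic in the number $d$ of labels per factor. Their proof combines Zhang's covering number theorem with Dudley's entropy integral. We give a self-contained proof of about one page that uses neither. It reveals the maximizer in the Rademacher average one rounded score at a time and applies the Cauchy–Schwarz inequality to the resulting martingales. The bound also improves: a factor $\log m$, where $m$ is the sample size, becomes $\sqrt{\log(em)}$, and the additive term disappears.

## 1 Introduction

In structured output prediction (SOP), a label consists of many interacting parts, such as the tags of the words in a sentence or the classes of the pixels in an image. Models for these tasks score a label by adding up local scores, one for each factor of a graph. The number $d$ of configurations of a factor is exponential in the number of parts it involves.

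Cortes et al. [2016] obtained guarantees for general factor graphs and losses, which grow like $\sqrt d$ under $\ell_2$-regularization. The main theorem of Mustafa et al. [2021, Theorem 1] reduces this to $\sqrt{\log d}$. Its proof transfers covers from a linear class to the loss class and then calls on two substantial results. One is the covering bound of Zhang [2002], which is derived from the mistake bound of an online algorithm by discretization and counting. The other is Dudley's entropy integral, which combines covers of different scales.

We show that one sequence of conditional expectations can replace both results. The paper makes two contributions.

1. We prove the main theorem of Mustafa et al. [2021] from first principles. There are no covers, online algorithms, combinatorial dimensions or entropy integrals. The tools are Taylor's formula, orthogonality of martingale increments, and the inequalities of Jensen, Hölder and Cauchy–Schwarz.

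2. The same argument gives a stronger inequality. It saves a factor of order $\sqrt{\log m}$, removes the margin and the norms from the logarithm, and does not require the loss to lie in $[0,1]$. The original bound follows with the constant $20$ in place of $144$.

Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 states the results and Section 5 concludes. The proofs are in Appendices A and B.

## 2 Related Work

We begin with generalization bounds. The analysis of Cortes et al. [2016] rests on a contraction inequality for $\ell_2$-Lipschitz losses; see also Maurer [2016]. For multi-class classification, Lei et al. [2019] obtained a logarithmic dependency on the number of classes. They used $\ell_\infty$-Lipschitz continuity and viewed all class scores as values of one linear function on an enlarged sample. Mustafa et al. [2021] extended this reduction to factor graphs, and our Lemma 1 is their observation. Related bounds for $\ell_\infty$-Lipschitz losses appear in Foster and Rakhlin [2019] and Lei et al. [2023]. The proofs known to us all apply chaining to an $\ell_\infty$ covering bound, obtained either from Zhang's theorem or through the fat-shattering dimension.

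We next describe the origins of our technique. Refining a partition while tracking a bounded convex energy is the energy increment method behind regularity lemmas [Frieze and Kannan, 1999; Tao, 2006]. Describing a vector through its badly predicted linear measurements is the idea behind Zhang [2002] and the private multiplicative weights method [Hardt and Rothblum, 2010]. The bound on martingale increments in a uniformly convex space goes back to Pisier [1975]. Our estimate for the conditional mean of a sign vector is the level-one inequality, also called Chang's lemma; see Impagliazzo et al. [2014]. We prove the short special cases that we need.

Asadi et al. [2018] and Zhou et al. [2022] bound a process at a random index through successively finer information about that index. Our last step is a martingale relative of their chaining arguments. Zadik [2026] and Liu and Zadik [2026] relate suprema of processes to integrated estimation errors in noisy channels. It is also known from generic chaining that uniform convexity can save logarithmic factors over Dudley's bound [Talagrand, 2014, Section 4.1; van Handel, 2018]. Our contribution is to choose the revealed information greedily from the conditional mean of the maximizer, so that no entropy estimate is needed as an input.

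## 3 Problem Formulation

We use the setting of Mustafa et al. [2021]. Let $\mathcal X$ be the input space and $\mathcal Y=\mathcal Y_1\times\dots\times\mathcal Y_l$ a finite output space. Each factor $f$ in a finite set $F$ is adjacent to a set $\mathcal N(f)\subseteq\{1,\dots,l\}$ of coordinates. We write $y_f$ for the restriction of $y$ to $\mathcal N(f)$. It ranges over $\mathcal Y_f=\prod_{k\in\mathcal N(f)}\mathcal Y_k$, and we assume $|\mathcal Y_f|\le d$.

Given feature maps $\Psi_f:\mathcal X\times\mathcal Y_f\to\mathbb R^D$, the hypothesis class is $\mathcal H_p=\{h^w:\|w\|_p\le\Lambda\}$, where
$$
h^w(x,y)=\sum_{f\in F}\langle w,\Psi_f(x,y_f)\rangle .
$$
Put $q=p/(p-1)$ and $\Psi^*=\sup_{f\in F,\,x\in\mathcal X,\,y\in\mathcal Y_f}\|\Psi_f(x,y)\|_q$. We assume $1<p\le2$, that is, $2\le q<\infty$. This is the range covered by the original proof, and Remark 1 shows that it cannot be enlarged.

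Let $L:\mathcal Y\times\mathcal Y\to\mathbb R_+$ be a loss with maximum $M$, and let $\Phi^*(r)=\min(M,\max(0,r))$. For $\rho>0$, the margin loss is
$$
L_\rho(x,y,h)=\Phi^*\Big(\max_{y'\ne y}\Big\{L(y',y)-\frac1\rho\big[h(x,y)-h(x,y')\big]\Big\}\Big),\tag{1}
$$
and the loss class is
$$
F_{p,\Lambda,\rho}=\{(x,y)\mapsto L_\rho(x,y,h):h\in\mathcal H_p\}.
$$
For an i.i.d. sample $S=\{(x_i,y_i)\}_{i=1}^m$, we denote the average margin loss of $h$ on $S$ by $R_S(h)$ and its expected margin loss by $R(h)$. Logarithms are natural.

## 4 Main Results

The analysis uses only one property of the loss: it changes little when all factor scores change little.

**Definition 1 (Score seminorm).** For a finite nonempty set $U\subset\mathbb R^D$, let $\|w\|_U=\max_{u\in U}|\langle w,u\rangle|$.

The factor scores on $S$ are the inner products of $w$ with the elements of
$$
\widetilde S=\{\Psi_f(x_i,y):1\le i\le m,\ f\in F,\ y\in\mathcal Y_f\},\qquad |\widetilde S|\le md|F|.
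$$
The following lemma is proved in Appendix A.

**Lemma 1.** *For all $w,w'\in\mathbb R^D$ and $1\le i\le m$,*
$$
|L_\rho(x_i,y_i,h^w)-L_\rho(x_i,y_i,h^{w'})|\le\frac{2|F|}{\rho}\,\|w-w'\|_{\widetilde S}.
$$

### 4.1 Complexity-based Generalization Bounds

**Definition 2 (Rademacher complexity).** Let $\sigma$ be uniform on $\{-1,1\}^m$. For a class $\mathcal G$ of real functions on $\mathcal X\times\mathcal Y$, set
$$
\mathfrak R_S(\mathcal G)=\mathbb E_\sigma\sup_{g\in\mathcal G}\frac1m\sum_{i=1}^m\sigma_i\,g(x_i,y_i).
$$

**Theorem 1.** *For every $\rho>0$ and every sample $S$ of size $m\ge1$,*
$$
\mathfrak R_S(F_{p,\Lambda,\rho})\le\frac{7\sqrt{q-1}\,\Psi^*\Lambda|F|}{\rho\sqrt m}\sqrt{\log(6m^2d|F|)\,\log(em)}.
$$

The idea is to guess the weight vector $W$ that attains the supremum by its conditional mean. In each of $m$ rounds, we are told which score our guess gets most wrong, the rounded value of that score, and one of the signs. A large error forces the guess to move far, and a martingale confined to an $\ell_p$-ball has bounded total squared movement in expectation. Hence the losses of $W$ are learned quickly. Each round has few possible outcomes, so the sign vector is learned slowly. By Cauchy–Schwarz, the losses and the signs are then only weakly correlated. Appendix B gives the proof.

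Theorem 1 implies the main theorem of Mustafa et al. [2021].

**Corollary 1.** *Let $\tilde L=\sqrt{\log(2md|F|[8\Psi^*\Lambda m|F|/\rho+3]+1)}\,\log m$. For every $m\ge2$,*
$$
\mathfrak R_S(F_{p,\Lambda,\rho})\le\frac4m+\frac{144\sqrt{q-1}\,\Psi^*\Lambda|F|}{\rho\sqrt m}\,\tilde L.\tag{2}
$$
*In this range the term $4/m$ can be dropped and $144$ can be replaced by $20$. For $m=1$, inequality (2) holds whenever $M\le8$.*

**Remark 1 (Range of the parameters).** The original statement of (2) leaves its conditions on $p$ and $M$ implicit. Its proof uses Zhang's theorem for $2\le q<\infty$ and Dudley's integral for $[0,1]$-valued functions, so Corollary 1 covers every case treated there. For $p=1$ the bound is vacuous. In the other excluded cases, (2) is false in general.

To see this, take one factor, $\mathcal Y=\{-1,1\}$, $\mathcal X=\{e_1,\dots,e_m\}\subset\mathbb R^m$ and $\Psi_f(x,y)=yx/2$. Let $L(y,y')=M\,\mathbb I\{y\ne y'\}$, $\rho=1$ and $\Lambda=M$. On the sample $\{(e_i,1)\}_{i=1}^m$ the losses are $\Phi^*(M-w_i)$. Choosing $w_i=Mm^{-1/p}\,\mathbb I\{\sigma_i=-1\}$ gives
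$$
\mathfrak R_S(F_{p,\Lambda,\rho})\ge \tfrac12Mm^{-1/p}.
$$
This contradicts (2) if $p>2$ and $m$ is large, or if $m=1$ and $M>8$.

The usual passage from Rademacher complexity to risk gives the corresponding improvement of Mustafa et al. [2021, Theorem 2].

**Theorem 2 (Generalization bound).** *Fix $\rho>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $h\in\mathcal H_p$ satisfies*
$$
R(h)\le R_S(h)+\frac{14\sqrt{q-1}\,\Psi^*\Lambda|F|}{\rho\sqrt m}\sqrt{\log(6m^2d|F|)\log(em)}+M\sqrt{\frac{\log(1/\delta)}{2m}}.
$$

### 4.2 Applications

We specialize Theorem 1, with $p=2$, to two models considered by Mustafa et al. [2021].

**Example 1.** A pairwise Markov network on a chain of $l$ nodes, each with $c$ labels, has $|F|=l-1$ and $d=c^2$. Its complexity per node satisfies
$$
\frac1l\,\mathfrak R_S(F_{2,\Lambda,\rho})\le\frac{7\Psi^*\Lambda}{\rho\sqrt m}\sqrt{\log(6m^2c^2l)\log(em)}.
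$$

**Example 2.** Classification with $c$ classes has $|F|=1$ and $d=c$, so
$$
\mathfrak R_S(F_{2,\Lambda,\rho})\le\frac{7\Psi^*\Lambda}{\rho\sqrt m}\sqrt{\log(6m^2c)\log(em)}.
$$

With the other parameters fixed, both bounds are $O(m^{-1/2}\log m)$, whereas (2) gives $O(m^{-1/2}\log^{3/2}m)$.

## 5 Conclusion

The logarithmic dependency on the label set in SOP follows from comparing two martingales on the cube of signs. This removes the covering and entropy-integral theorems from the proof and tightens the bound. We have not determined whether the remaining factor $\sqrt{\log(em)}$ is necessary for the margin loss (1).

# Supplementary Material

## A Proof of Lemma 1

For each $y\in\mathcal Y$, the difference $h^w(x_i,y)-h^{w'}(x_i,y)$ is a sum of $|F|$ terms, each at most $\|w-w'\|_{\widetilde S}$ in absolute value. Replacing $w$ by $w'$ therefore changes each expression in braces in (1) by at most $\frac{2|F|}{\rho}\|w-w'\|_{\widetilde S}$. Taking the maximum and applying $\Phi^*$ both preserve this bound. ∎

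## B Proofs of the Complexity-based Bounds

Let $B=\{w\in\mathbb R^D:\|w\|_p\le1\}$. We first record a standard form of the uniform convexity of $\ell_p$.

**Lemma 2.** *Let $g(w)$ be the gradient of $\|\cdot\|_p^p$ at $w$. For $w,w'\in B$,*
$$
\|w'\|_p^p-\|w\|_p^p-\langle g(w),w'-w\rangle\ge\frac{\|w'-w\|_p^2}{2(q-1)}.
$$

*Proof.* For $p=2$, expand the square. For $p<2$, put $z=w'-w$ and $r=w+sz\in B$, where $0\le s\le1$, and sum only over the coordinates with $z_j\ne0$. The derivative of $|\cdot|^p$ is locally absolutely continuous, so by Taylor's formula the left side equals
$$
p(p-1)\int_0^1(1-s)\sum_j|r_j|^{p-2}z_j^2\,ds.
$$
For all but finitely many $s$, these $r_j$ are nonzero. Hölder's inequality and $\|r\|_p\le1$ then give
$$
\|z\|_p^p=\sum_j\big(|r_j|^{p-2}z_j^2\big)^{p/2}\big(|r_j|^p\big)^{1-p/2}\le\Big(\sum_j|r_j|^{p-2}z_j^2\Big)^{p/2}.
$$
So the integral is at least $\|z\|_p^2/2$. Finally, $p(p-1)\ge p-1=1/(q-1)$. ∎

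The next result is Theorem 1 in normalized form.

**Theorem B.1.** *Let $U\subset\mathbb R^D$ be a nonempty set of at most $n$ vectors, each of $\ell_q$-norm at most $1$. Suppose that $\phi:B\to\mathbb R^m$ satisfies $\|\phi(w)-\phi(w')\|_\infty\le\|w-w'\|_U$ for all $w,w'\in B$. Then*
$$
\mathbb E\max_{w\in B}\langle\sigma,\phi(w)\rangle\le\sqrt{12(q-1)\,m\log(6mn)\log(em)}.
$$

*Proof.* The map $\phi$ is continuous, so for each $\sigma$ we can fix a maximizer $W=W(\sigma)\in B$. Put $Z=\phi(W)$. We must bound $\mathbb E\langle\sigma,Z\rangle$.

We build successively finer partitions $\mathcal P_0,\dots,\mathcal P_m$ of $\{-1,1\}^m$, starting with a single cell. Write $\mathbb E_t$ for conditional expectation given $\mathcal P_t$, and let $W_t=\mathbb E_tW\in B$. Given $\mathcal P_{t-1}$, choose for each $\sigma$ a vector $u_t=u_t(\sigma)\in U$ such that
$$
|\langle W-W_{t-1},u_t\rangle|=\|W-W_{t-1}\|_U.
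$$
Form $\mathcal P_t$ by splitting every cell of $\mathcal P_{t-1}$ according to the value of
$$
\big(u_t,\ \lfloor m\langle W,u_t\rangle\rfloor,\ \sigma_t\big).
$$
Since $|\langle W,u_t\rangle|\le1$, this triple takes at most $2n(2m+1)\le N:=6mn$ values. Thus $\mathcal P_t$ has at most $N^t$ cells. The last entry ensures that $\mathcal P_m$ consists of singletons. Define
$$
a_t=\mathbb E\|\mathbb E_t\sigma\|_2^2,\qquad b_t=\mathbb E\|Z-\mathbb E_tZ\|_2^2,
$$
and note that $a_0=b_m=0$.

*Step 1: the losses are learned quickly.* On a cell of $\mathcal P_t$, the vector $u_t$ is constant and $\langle W,u_t\rangle$ stays in an interval of length $1/m$. Its average $\langle W_t,u_t\rangle$ lies in the same interval. Hence
$$
\|W-W_{t-1}\|_U\le|\langle W_t-W_{t-1},u_t\rangle|+\frac1m\le\|W_t-W_{t-1}\|_p+\frac1m.
$$
The conditional mean $\mathbb E_{t-1}Z$ predicts $Z$ in mean square at least as well as $\phi(W_{t-1})$ does. Therefore
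$$
b_{t-1}\le\mathbb E\|\phi(W)-\phi(W_{t-1})\|_2^2\le m\,\mathbb E\|W-W_{t-1}\|_U^2\le2m\,\mathbb E\|W_t-W_{t-1}\|_p^2+\frac2m.
$$
Apply Lemma 2 with $w=W_{t-1}$ and $w'=W_t$. The linear term has mean zero because $\mathbb E_{t-1}W_t=W_{t-1}$, so
$$
\mathbb E\|W_t-W_{t-1}\|_p^2\le2(q-1)\big(\mathbb E\|W_t\|_p^p-\mathbb E\|W_{t-1}\|_p^p\big).
$$
The differences on the right sum to at most $1$. Consequently,
$$
\sum_{t=0}^{m-1}b_t\le4(q-1)m+2\le6(q-1)m.\tag{3}
$$

*Step 2: the signs are learned slowly.* Let $A$ be a cell of $\mathcal P_t$ and $\mu=\mathbb E[\sigma\mid A]$. By Jensen's inequality,
$$
\mathbb P(A)\,e^{\|\mu\|_2^2}\le\mathbb E\big[\mathbb I_A\,e^{\langle\mu,\sigma\rangle}\big]\le\prod_{i=1}^m\cosh\mu_i\le e^{\|\mu\|_2^2/2}.
$$
Thus $\mathbb P(A)e^{\|\mu\|_2^2/2}\le1$. Summing over the cells gives $\mathbb E\,e^{\|\mathbb E_t\sigma\|_2^2/2}\le N^t$, and a second use of Jensen's inequality yields
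$$
a_t\le2t\log N.\tag{4}
$$

*Step 3: Cauchy–Schwarz.* The operators $\Delta_t=\mathbb E_t-\mathbb E_{t-1}$ are mutually orthogonal projections in $L^2$, and $\sigma=\sum_{t=1}^m\Delta_t\sigma$. Therefore
$$
\mathbb E\langle\sigma,Z\rangle=\sum_{t=1}^m\mathbb E\langle\Delta_t\sigma,\Delta_tZ\rangle,\qquad
\mathbb E\|\Delta_t\sigma\|_2^2=a_t-a_{t-1},\qquad
\mathbb E\|\Delta_tZ\|_2^2=b_{t-1}-b_t.
$$
Apply Cauchy–Schwarz with weights $1/t$ and $t$, sum by parts, and insert (3) and (4):
$$
\begin{aligned}
\big(\mathbb E\langle\sigma,Z\rangle\big)^2
&\le\Big(\sum_{t=1}^m\frac{a_t-a_{t-1}}t\Big)\Big(\sum_{t=1}^mt\,(b_{t-1}-b_t)\Big)\\
&=\Big(\frac{a_m}m+\sum_{t=1}^{m-1}\frac{a_t}{t(t+1)}\Big)\sum_{t=0}^{m-1}b_t\\
&\le\Big(2\log N\sum_{t=1}^m\frac1t\Big)\cdot6(q-1)m.
\end{aligned}
$$
The claim follows from $\sum_{t=1}^m1/t\le\log(em)$. ∎

**Proof of Theorem 1.** If $\Lambda\Psi^*=0$, the loss class has one element and its complexity is zero. Otherwise put
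$$
\tau=\frac{2|F|\Lambda\Psi^*}{\rho},\qquad U=\widetilde S/\Psi^*,\qquad\phi_i(w)=\frac1\tau L_\rho(x_i,y_i,h^{\Lambda w}).
$$
By Lemma 1, Theorem B.1 applies with $n=md|F|$. Multiply its conclusion by $\tau/m$ and use $2\sqrt{12}<7$. ∎

**Proof of Corollary 1.** For $m\ge2$ we have $\log m>2/3$, which implies $\log(em)\le4\log^2m$. Also, $\log(6m^2d|F|)\le2\log(6md|F|)$. Hence
$$
7\sqrt{\log(6m^2d|F|)\log(em)}\le14\sqrt2\,\sqrt{\log(6md|F|)}\,\log m\le20\tilde L,
$$
and Theorem 1 gives the claim. For $m=1$, the complexity of a $[0,M]$-valued class is at most $M/2$, which is at most $4$ when $M\le8$. ∎

**Proof of Theorem 2.** We use the following standard result [Mohri et al., 2018, Theorem 3.3]. If $\mathcal G$ is a class of $[0,M]$-valued functions and $S$ is an i.i.d. sample, then with probability at least $1-\delta$, every $g\in\mathcal G$ satisfies
$$
\mathbb E g\le\frac1m\sum_{i=1}^mg(x_i,y_i)+2\,\mathbb E_S\mathfrak R_S(\mathcal G)+M\sqrt{\frac{\log(1/\delta)}{2m}}.
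$$
Take $\mathcal G=F_{p,\Lambda,\rho}$ and apply Theorem 1, which holds for every sample. ∎
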